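\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dg}{\operatorname{diag}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\Ror}{R_{\mathrm{or}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sn}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Gain from Bagging Cross-Validated Density Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bagged density estimators whose smoothing parameter is chosen by cross-validation on each bootstrap sample, with tied pairs left out of the criterion. For histograms and kernel estimators we prove that, up to a controlled error, the mean integrated squared error of the bagged estimator equals that of the best smoothing parameter \emph{minus} the variance that reselection creates between bootstrap samples. For frequency polygons and other linear estimators this holds as an upper bound. As a consequence, the bagged Gaussian kernel estimator exceeds the risk of the best bandwidth by at most $C/n$, in any dimension and uniformly over densities with a given bound. We show that every rule that selects a single bandwidth has a worst-case excess of order at least $n^{-1/2}$. We also give densities for which bagging beats every choice of bandwidth by a constant factor.\\
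\textbf{keywords}: density estimation, bagging, cross-validation, instability, oracle inequality, histogram, kernel density estimator.
\end{abstract}

\section{Introduction}

Anyone who estimates a density $f$ from $n$ observations has to decide how much to smooth. Histograms and frequency polygons need a bin width, and kernel estimators need a bandwidth. The usual benchmark is the \emph{oracle risk} $\Ror$, the smallest mean integrated squared error (MISE) over the candidate values. Least squares cross-validation \cite{Rudemo,Bowman} is equivalent to the oracle to first order \cite{Stone}, but the value it selects is very variable \cite{HM87}.

Bagging was designed for unstable procedures of this kind. Breiman \cite{Bre1,Bre2} argued that averaging over bootstrap samples helps to the extent that the base procedure is unstable, and B\"uhlmann and Yu \cite{BY} confirmed this for certain hard-threshold rules. Following \cite{BG}, Bourel and Cugliari \cite{BC} proposed to bag histograms, frequency polygons and kernel estimators, with a bandwidth cross-validated on each bootstrap sample. They asked whether this improves on the individual estimators. Their simulations give mixed answers, and they suggest that bagging may harm the kernel estimator. Their consistency proof treats the bandwidth as deterministic. In that case the average over all bootstrap samples is the original estimator, so any gain has to come from the reselection of the bandwidth.

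The available guarantees for tuning a kernel density estimator have a leading constant larger than one. For selection rules see \cite{Dalelane,LMR}. Rigollet and Tsybakov \cite[Theorem 5.1]{RT} aggregate kernel estimators with sample splitting and obtain the bound $(1+C/\log n)\Ror+C(\log n)^3/n$. For smooth densities, there are asymptotic results on averages of kernel estimators \cite{CLR} and on bagging the bandwidth itself \cite{HR,BCFH}. Aggregated hold-out \cite{MAL} is closer to bagging, and Maillard \cite{Maillard} showed that it can beat the oracle for trigonometric series, under assumptions on the Fourier coefficients.

A leading constant exactly equal to one is known in two other settings. For $M$ candidates that do not depend on the data, aggregation has a remainder of order $(\log M)/n$, which selection cannot achieve \cite{JRT,Bellec17}. In the Gaussian mean model the same remainder is available for linear smoothers \cite{LB,Bellec18}, and Bellec and Yang \cite{BYang} remove the logarithm for ordered smoothers. These results use weights built for the purpose, either exponential weights or $Q$-aggregation \cite{DRZ}.

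In this work we analyze the algorithm of \cite{BC}, with the provision that two copies of one observation are never used to validate each other. Let $V$ be the mean variance, between bootstrap samples, that is due to the choice of the smoothing parameter. Our main result is
\[
\text{MISE of the bagged estimator}=\Ror-V+O\bigl(\sqrt{\delta V}+\delta\bigr),
\]
where $\delta$ is of order $1/n$ for the Gaussian kernel with a continuum of bandwidths. The formula is non-asymptotic and needs no smoothness of $f$. It is a quantitative form of Breiman's principle, in which the gain is measured from the oracle at the full sample size. Since $-V+C\sqrt{\delta V}\le C^2\delta/4$, bagging never loses more than $O(\delta)$ to that oracle. We know of no earlier bound of this kind for any data-driven kernel density estimator.

Section \ref{sec:est} fixes notation. Section \ref{sec:bag} gives the algorithm and proves the formula. Section \ref{sec:comp} shows that no bandwidth selector has the same guarantee, and that the gain can be a fixed fraction of the risk. Section \ref{sec:concl} concludes, and the Appendix proves a maximal inequality.

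\section{Linear density estimators}\label{sec:est}

Let $\cL=(X_1,\dots,X_n)$, $n\ge2$, be independent observations in $\R^d$ with law $P$ and density $f\le F$. We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $L^2(\R^d)$, and $\cF$ for the Fourier transform. Note that $\|f\|^2\le F$. A \emph{linear estimator} has the form $\hat f_K(x)=n^{-1}\sum_iK(x,X_i)$, where
\begin{equation}\label{eq:K}
\sup_x\int|K(x,y)|\,dy\le\kappa,\qquad \sup_y\int|K(x,y)|\,dx\le\kappa,\qquad \sup_{x,y}|K(x,y)|\le D .
\end{equation}
The three estimators considered in \cite{BC} are of this type.

\begin{itemize}
\item \emph{Histogram.} For disjoint cells $A$ of finite volume $|A|\ge1/D$, take $K(x,y)=\sum_A\one_A(x)\one_A(y)/|A|$. Then $\kappa=1$.
\item \emph{Frequency polygon.} For a grid of intervals $A_j$ of length $h$, take $K(x,y)=h^{-1}\sum_j(1-|x-c_j|/h)_+\one_{A_j}(y)$, where $c_j$ is the midpoint of $A_j$. Then $\kappa=1$ and $D=1/h$.
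\item \emph{Kernel density estimator.} Here $K(x,y)$ is a bounded integrable function of $x-y$, which we also denote by $K$. We reserve $K_h$ for the Gaussian density with covariance $h^2I_d$, and write $\hat f_h$ for its estimator. Then $\kappa=1$, and $D=h^{-d}$ is admissible.
\end{itemize}

We regard kernels as integral operators. Thus $Kg(x)=\int K(x,y)g(y)\,dy$, $K^\top(x,y)=K(y,x)$, and $(K^\top L)(y,y')=\ip{K(\cdot,y)}{L(\cdot,y')}$. By Schur's test, \eqref{eq:K} bounds the norm of $K$ on $L^1$, $L^2$ and $L^\infty$ by $\kappa$. Also $K^\top L$ satisfies \eqref{eq:K} with constants $\kappa^2$ and $\kappa D$. Put $\dg G(y)=G(y,y)$ and $\tau(K,L)=P\dg(K^\top L)$. The MISE of $\hat f_K$ is
\[
R(K)=\E\|\hat f_K-f\|^2=\|Kf-f\|^2+\frac{\tau(K,K)-\|Kf\|^2}{n}.
\]
We measure differences $N$ of kernels by the Hilbert seminorm
\[
\sn{N}^2=\|Nf\|^2+\tau(N,N)/n .
\]
For a family $\cK$ of candidates, the oracle risk is $\Ror=\min_{K\in\cK}R(K)$.

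\section{Bagging of cross-validated estimators}\label{sec:bag}

A bootstrap sample is described by its multiplicities $w=(w_1,\dots,w_n)$. This vector is multinomial with $n$ trials and equal probabilities, and is independent of $\cL$. The estimator computed on the bootstrap sample is $T^w_K=n^{-1}\sum_iw_iK(\cdot,X_i)$. We use the criterion
\begin{equation}\label{eq:CV}
\CV_w(K)=\frac1{n^2}\sum_iw_i\,(K^\top K)(X_i,X_i)+\frac1{n^2}\sum_{i\ne l}w_iw_l\,(K^\top K-2K)(X_i,X_l).
\end{equation}
This is least squares cross-validation on the bootstrap sample, normalized by $n^2$, with the pairs of tied points deleted.

The deletion is needed because cross-validation can collapse on tied data \cite[Section 3.4.3]{Silverman}. A bootstrap sample has about $n$ ordered tied pairs. If they were kept, then with probability tending to one the Gaussian criterion would diverge to $-\infty$ as $h\to0$, because $\|K_1\|^2<K_1(0)$. The procedure is summarized in Figure \ref{algo}.

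\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
{\bf Input:} the sample $\cL$ and a family $\cK$ of kernels. For $b=1,\dots,B$:
\begin{enumerate}
\item draw a bootstrap sample of size $n$, with multiplicities $w^b$;
\item let $\hat K_b$ minimize $\CV_{w^b}$ over $\cK$ (take the first minimizer, or the one with the smallest bandwidth);
\item compute $T^{w^b}_{\hat K_b}$ on the same bootstrap sample.
\end{enumerate}
{\bf Output:} $\bar f_B=B^{-1}\sum_{b=1}^BT^{w^b}_{\hat K_b}$.
\end{minipage}}
\caption{Bagging with cross-validation on each bootstrap sample.}\label{algo}
\end{figure}

Let $\bar f_\infty=\E[\bar f_1\mid\cL]$ and $R_B=\E\|\bar f_B-f\|^2$. We define the \emph{instability} of the selection as
\[
V=\tfrac12\,\E\bigl\|\hat f_{\hat K_1}-\hat f_{\hat K_2}\bigr\|^2 .
\]
Both estimators in this definition use the original sample, so $V$ reflects only the choice of the kernel. For $B\ge2$, the sample variance of the $\hat f_{\hat K_b}$ estimates $V$ without bias.

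\subsection{MISE of the bagged estimators}

\begin{theo}\label{th:main}
Consider either of the following settings.
\begin{enumerate}
\item[(i)] $\cK=\{K_h:h\in H\}$ for a compact set $H\subset[h_0,\infty)$ with $h_0>0$, and
\[
\delta=\frac Fn+\frac1{n^2h_0^d}.
\]
\item[(ii)] $\cK$ consists of $M\ge2$ kernels satisfying \eqref{eq:K}, and
\[
\delta=\frac{F\log M}{n}+\frac{D(\log M)^2(\log n)^2}{n^2}.
\]
\end{enumerate}
There is a constant $C$, depending only on $d$ in (i) and only on $\kappa$ in (ii), such that
\begin{align}
R_\infty&\le\Ror-V+C\bigl(\sqrt{\delta V}+\delta\bigr),\label{eq:upper}\\
R_B&\le(1+C/B)\,\Ror+C\delta\qquad\text{for }1\le B\le\infty.\label{eq:oracle}
\end{align}
In setting (i), and in setting (ii) if $\cK$ contains only histograms or only even convolution kernels, we have moreover
\begin{equation}\label{eq:identity}
\bigl|R_\infty-(\Ror-V)\bigr|\le C\bigl(\sqrt{\delta V}+\delta\bigr).
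\end{equation}
\end{theo}

In setting (ii), the bounds \eqref{eq:upper} and \eqref{eq:oracle} allow $\cK$ to mix the three types of estimators, with different origins, kernels or bandwidth matrices.

\begin{proof}
We treat all cases together. The plan is to write $R_\infty$ as an inner product between two bootstrap replicates. This produces a negative quadratic term, which absorbs the fluctuations of the criterion. In $Q$-aggregation \cite{DRZ,Bellec17,BYang} such a term is obtained from a penalty. Here the resampling supplies it.

Let $w,w'$ be the multiplicities of two bootstrap samples and let $\hat K,\hat K'$ be the selected kernels. Put
\[
J=\tfrac12\E\sn{\hat K-\hat K'}^2,\qquad s=\max(w\cdot w,\;w'\cdot w')/n .
\]
We have $\E[w\cdot w']=n$ and $\E[w\cdot w]=2n-1$. Also $s\ge1$ and $\E s\le4$.

\medskip\noindent
\emph{(1) Resampling reveals a fixed share of the variance of the selection.}
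We adapt the classical variance bound for $U$-statistics \cite{Hoeffding,ES}. View $\hat K$ as a random element of the Hilbert space defined by $\sn{\cdot}$, so that $J=\E\Var(\hat K\mid\cL)$. For fixed $w$, let $\hat K=\sum_{S\subset\{1,\dots,n\}}\Psi_S(\cL,w)$ be its Hoeffding decomposition. Since $\hat K$ depends only on the $X_i$ with $w_i>0$, the component $\Psi_S$ vanishes unless $w_i>0$ for all $i\in S$. For $S\neq\emptyset$ this event has probability at most $1-(1-1/n)^n\le3/4$. By orthogonality and the Cauchy--Schwarz inequality in $w$,
\[
\Var\bigl(\E[\hat K\mid\cL]\bigr)=\sum_{S\ne\emptyset}\E\sn{\E[\Psi_S\mid\cL]}^2\le\frac34\sum_{S\ne\emptyset}\E\sn{\Psi_S}^2\le\frac34\Var(\hat K).
\]
Hence $\Var(\hat K)\le4J$. The average of $K\mapsto\E\sn{\hat K-K}^2$ under the law of $\hat K$ is $2\Var(\hat K)$. So there is a deterministic $K_0\in\cK$ with
\begin{equation}\label{eq:K0}
\E\sn{\hat K-K_0}^2\le8J .
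\end{equation}

\medskip\noindent
\emph{(2) Expansions for fixed kernels.}
Let $u,v\in\{\one,w,w'\}$, where $\one=(1,\dots,1)$, and let $uv$ be their entrywise product. For a vector $z$, a function $g$ and a kernel $G$, define
\begin{align*}
\nu_z(g)&=\frac1n\sum_iz_i\bigl(g(X_i)-Pg\bigr),\qquad \epsilon_{uv}=\frac{u\cdot v-\E[u\cdot v]}n,\\
G^\circ(x,y)&=G(x,y)-Gf(x)-G^\top f(y)+\ip f{Gf},\\
U_{uv}(G)&=\frac1{n^2}\sum_{i\ne l}u_iv_l\,G^\circ(X_i,X_l),\\
\Omega_{uv}(G)&=U_{uv}(G)+\frac1n\nu_{uv}(\dg G)+\frac{\epsilon_{uv}}nP\dg G .
\end{align*}
The variables $\nu$, $U$ and $\Omega$ are centered. For the kernels used below, $Gf$ and $G^\top f$ are bounded by $CF$. Since $u$ and $v$ sum to $n$ and $u\cdot v\le sn$,
\[
\frac1{n^2}\sum_{i\ne l}u_iv_lG(X_i,X_l)\simeq\ip f{Gf}+\nu_u(Gf)+\nu_v(G^\top f)+U_{uv}(G).
\]
Here $\simeq$ means equality up to an error bounded by $CFs/n$, for all samples and all kernels involved. It follows that
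\begin{align}
\ip{T^u_K}{T^v_L}&\simeq\ip{Kf}{Lf}+\frac{\E[u\cdot v]}{n^2}\tau(K,L)\notag\\
&\qquad+\nu_u(K^\top Lf)+\nu_v(L^\top Kf)+\Omega_{uv}(K^\top L),\label{eq:ip}\\
\CV_w(K)&\simeq R(K)-\|f\|^2+Y(K),\label{eq:cvexp}
\end{align}
where
\begin{align*}
Y(K)&=2\nu_w\bigl((K^\top K-K-K^\top)f\bigr)+\Upsilon_w(K),\\
\Upsilon_w(K)&=U_{ww}(K^\top K-2K)+n^{-1}\nu_w(\dg K^\top K).
\end{align*}
Also $\ip{T_K^w}f=\ip{Kf}f+\nu_w(K^\top f)$, and
\[
\ip{Kf-f}{Lf-f}+\tau(K,L)/n\simeq\tfrac12R(K)+\tfrac12R(L)-\tfrac12\sn{K-L}^2 .
\]
Combining these four relations gives the key identity
\begin{equation}\label{eq:key}
\ip{T^w_K-f}{T^{w'}_L-f}\simeq\frac{\CV_w(K)+\CV_{w'}(L)}2+\|f\|^2-\frac12\sn{K-L}^2+W(K,L),
\end{equation}
with
\begin{align*}
W(K,L)={}&\nu_w\bigl(K^\top(L-K)f+Kf\bigr)+\nu_{w'}\bigl(L^\top(K-L)f+Lf\bigr)\\
&+\Omega_{ww'}(K^\top L)-\tfrac12\Upsilon_w(K)-\tfrac12\Upsilon_{w'}(L).
\end{align*}
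The terms $\nu_w(K^\top f)$ and $\nu_{w'}(L^\top f)$, which $\sn{\cdot}$ does not control in general, have cancelled. This happens because selection and estimation use the same bootstrap sample.

Finally, \eqref{eq:ip} applied to $N=K-L$ gives
\begin{equation}\label{eq:diff}
\|T^u_K-T^u_L\|^2\simeq\|Nf\|^2+\frac{\E[u\cdot u]}{n^2}\tau(N,N)+Q_u(K,L),
\end{equation}
where $Q_u(K,L)=2\nu_u(N^\top Nf)+\Omega_{uu}(N^\top N)$.

\medskip\noindent
\emph{(3) Evaluation at the selected kernels.}
The following lemma is proved in the Appendix.

\begin{lem}\label{lem:max}
Let $Z$ be one of $W$, $Q_\one$, $Q_w$. Under the hypotheses of \eqref{eq:identity}, we also allow $Z(K,L)=Y(K)$. Fix $K_0\in\cK$ and put $r=\sn{K-K_0}+\sn{L-K_0}$. Then, for $0<\gamma\le1$,
\[
\E\sup_{K,L\in\cK}\bigl\{|Z(K,L)-Z(K_0,K_0)|-\gamma r^2\bigr\}\le C\delta/\gamma .
\]
\end{lem}

Take $K_0$ from \eqref{eq:K0} and $\gamma=\min(1,\sqrt{\delta/J})$, and put $\Delta=\sqrt{\delta J}+\delta$. We have $\E Z(K_0,K_0)=0$, and $\E r^2\le32J$ at $(\hat K,\hat K')$ and at $(\hat K,K_0)$. Therefore
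\begin{equation}\label{eq:EZ}
|\E Z(\hat K,\hat K')|+|\E Z(\hat K,K_0)|\le C\Delta .
\end{equation}
The two replicates are independent given $\cL$, so $R_\infty=\E\ip{T^w_{\hat K}-f}{T^{w'}_{\hat K'}-f}$. By \eqref{eq:key} and \eqref{eq:EZ},
\[
\bigl|R_\infty-\E\CV_w(\hat K)-\|f\|^2+J\bigr|\le C\Delta .
\]
Since $\hat K$ minimizes the criterion, \eqref{eq:cvexp} at the oracle kernel gives $\E\CV_w(\hat K)+\|f\|^2\le\Ror+CF/n$. Thus
\begin{equation}\label{eq:J}
R_\infty\le\Ror-J+C\Delta\le\Ror-J/2+C'\delta .
\end{equation}
When \eqref{eq:EZ} applies to $Y$, the expansion \eqref{eq:cvexp} also gives
\[
\E\CV_w(\hat K)+\|f\|^2\ge\E R(\hat K)-C\Delta\ge\Ror-C\Delta,
\]
and so $|R_\infty-\Ror+J|\le C\Delta$. Next, \eqref{eq:diff} with $u=\one$ gives $|V-J|\le C\Delta$. This implies $J\le2V+C\delta$, and hence $\Delta\le C(\sqrt{\delta V}+\delta)$. We have proved \eqref{eq:upper} and \eqref{eq:identity}.

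\medskip\noindent
\emph{(4) A finite number of bootstrap samples.}
By \eqref{eq:diff} with $u=w$, \eqref{eq:K0} and \eqref{eq:EZ},
\[
\E\|T^w_{\hat K}-T^w_{K_0}\|^2\le C(J+\delta).
\]
The conditional mean of this difference given $\cL$ is $\bar f_\infty-\hat f_{K_0}$. Jensen's inequality and \eqref{eq:J} then yield
\begin{equation}\label{eq:RK0}
\sqrt{R(K_0)}\le\sqrt{\Ror}+C\sqrt{J+\delta}.
\end{equation}
Since $R_\infty\ge0$, \eqref{eq:J} also gives $J\le2\Ror+C\delta$. Moreover $\E\|T^w_{K_0}-f\|^2\le2R(K_0)$, because $\E[w\cdot w]\le2n$. Together these bounds give $R_1\le C(\Ror+\delta)$. Now \eqref{eq:oracle} follows from $R_B=(1-1/B)R_\infty+R_1/B$ and \eqref{eq:J}.
\end{proof}

\begin{coro}\label{cor}
Use the Gaussian kernel with $H=[h_0,1]$, where $h_0^d=\|K_1\|^2/(3n)$, and take $n\le B\le\infty$. For every density $f\le1$ on $\R^d$,
\[
\E\|\bar f_B-f\|^2\le\inf_{h>0}\E\|\hat f_h-f\|^2+C_d/n .
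\]
\end{coro}

\begin{proof}
For $h\le h_0$ we have $R(K_h)\ge3-1/n\ge2\ge R(K_1)$. The squared bias increases with $h$, so $R(K_h)\ge R(K_1)-1/n$ for $h\ge1$. Hence $\Ror\le\inf_{h>0}R(K_h)+1/n$ and $\Ror\le2$. Apply \eqref{eq:oracle}.
\end{proof}

\section{Comparison with bandwidth selection}\label{sec:comp}

We now compare bagging with rules that use a single bandwidth. We take $d=1$, the Gaussian kernel, and $H$ as in Corollary \ref{cor}. For $0\le\beta<2$, let $\mathcal S_\beta$ be the set of densities $f\le1$ with $\int|\xi|^{2\beta}|\cF f(\xi)|^2d\xi\le1$. Both comparisons use densities for which two distant bandwidths have almost the same MISE.

\subsection{Target densities}

For $z>0$, put $\lambda(z)=e^{-z^2/2}$ and $m(z)=\lambda(z)(2-\lambda(z))$. The function $\log(zm(z))$ is strictly concave in $z^2$ and tends to $-\infty$ at both ends. So $zm(z)$ has a unique maximizer $z_0$. Call the maximum $\mu$. Fix a small $\eta>0$ and set
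\[
t=\eta^2n^{-\beta/(2\beta+1)},\qquad\omega=nt^2\mu/\|K_1\|^2,\qquad\sigma=\sqrt{\eta/n}.
\]
We write $z=\omega h$, so that $\|K_h\|^2/n=t^2\mu/z$, and we evaluate $\lambda$ and $m$ at this $z$. In this section $C$ does not depend on $n$, on $\eta$, or on the number $\varepsilon$ introduced below. The symbols $O$, $o$ and $\asymp$ refer to $n\to\infty$ and may depend on $\eta$ and $\varepsilon$. Because $\beta<2$,
\[
n^{-4/5}+\omega^{-4}=o(t^2),\qquad t\sigma\asymp n^{-(4\beta+1)/(4\beta+2)},\qquad n^{-9/10}=o(t\sigma).
\]

Let $g_1\ge0$ be smooth, compactly supported and equal to $1$ on $[-1,1]$. Let $g_2$ be a smooth density supported in $[1,2]$. The density
\[
g(x)=\eta g_1(x)+\Bigl(1-\eta\int g_1\Bigr)\eta^2g_2(\eta^2x)
\]
equals $\eta$ on $[-1,1]$, and $\|g\|_\infty+\|g\|+\|g''\|\le C\eta$. Fix a smooth even function $\psi\ne0$ supported in $[-1,1]$. Let $\psi_n$ be $\psi(x)\sin(\omega x)$, normalized so that $\|\psi_n\|=1$. Our targets are
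\[
f=f_\theta=g+\theta\psi_n,\qquad t/2\le\theta\le2t .
\]
We have $\|\theta\psi_n\|_\infty\le C\eta^2$ and $t\omega^\beta\le C\eta^2$. So for small $\eta$ and large $n$, these functions belong to $\mathcal S_\beta$ and satisfy $\|f\|\le C\eta$.

Put $b_h=K_hg-g$, $S_h=\hat f_h-K_hf$ and
\[
\rho(h)=\|b_h\|^2+t^2\mu/z,\qquad\zeta=\nu_\one(\psi_n)/\sigma,\qquad U_h=U_{\one\one}(K_{\sqrt2h}).
\]
By Plancherel's formula, $\|b_h\|\asymp\min(h,1)^2$. Hence $\rho_*=\min_h\rho(h)\asymp n^{-4/5}$, and the minimum is attained at some $h\asymp n^{-1/5}$. Also $|\Var\zeta-1|\le C\eta$. We call a term \emph{negligible} if its supremum over $h>0$, in absolute value, has mean $o(t\sigma)$ uniformly in $\theta$.

\begin{lem}\label{lem:loss}
Up to a negligible term,
\begin{equation}\label{eq:loss}
\|\hat f_h-f\|^2=\theta^2(1-m)+\rho(h)-2\lambda(1-\lambda)\theta\sigma\zeta+2\ip{b_h}{S_h}+U_h .
\end{equation}
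In particular, $R(K_h)=\theta^2(1-m)+\rho(h)+o(t\sigma)$ uniformly in $h$. Moreover, for all $h>0$,
\[
|\ip{b_h}{S_h}|\le\|b_h\|\,\Xi,\qquad|U_h|\le U^*/\min(z,1),
\]
where $\E\Xi^2=O(1/n)$ and $\E(U^*)^2\le C\eta\,t^2\sigma^2$.
\end{lem}

\begin{proof}
With $e_h=K_h\psi_n-\lambda\psi_n$, we have
\[
\hat f_h-f=b_h-(1-\lambda)\theta\psi_n+\theta e_h+S_h .
\]
The transform $\cF\psi_n$ consists of two Schwartz bumps centered at $\pm\omega$, and
\[
|\lambda(h|\xi|)-\lambda(h\omega)|\le\min\bigl(1,\,2\bigl||\xi|-\omega\bigr|/\omega\bigr).
\]
So $|\cF e_h|\le|\cF\psi_n|$, and $\sup_h|\cF e_h|$ has $L^1$ and $L^2$ norms $O(1/\omega)$. Further, $|\cF S_h|\le\chi$, where $\chi(\xi)=|\nu_\one(e^{i\xi\cdot})|$ satisfies $\E\chi(\xi)^2\le1/n$. We expand the square and use the following facts.
\begin{itemize}
\item $\theta^2(\|e_h\|+\|e_h\|^2)=O(t^2/\omega)=O(1/n)$.
\item $|\ip{b_h}{\psi_n}|$ and $|\ip{b_h}{e_h}|$ are at most $\int|\cF g||\cF\psi_n|$, which decays faster than any power of $1/\omega$.
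\item $\ip{\psi_n}{S_h}=\lambda\sigma\zeta+\nu_\one(e_h)$. Both $|\nu_\one(e_h)|$ and $|\ip{e_h}{S_h}|$ are at most $\int\chi\sup_h|\cF e_h|$, whose mean is $O(\sigma/\omega)$.
\item $\|S_h\|^2=\|K_h\|^2/n+U_h+O(1/n)$.
\end{itemize}
This proves \eqref{eq:loss}. Since $|\cF b_h(\xi)|\le\min(h,1)^2(1+\xi^2)|\cF g(\xi)|$, we can take for $\Xi$ a constant multiple of $\int(1+\xi^2)|\cF g|\chi$.

The density of $X_1-X_2$ is at most $\|f\|^2$, so $\E(\partial_hU_h)^2\le C\|f\|^2n^{-2}h^{-3}$. Also $U_h\to0$ as $h\to\infty$. Integrating in $h$ gives
\[
\Bigl\|\sup_{h\ge z/\omega}|U_h|\Bigr\|_{L^2(\Prob)}\le\frac{C\eta}n\sqrt{\frac\omega z}\le\frac{C\sqrt\eta\,t\sigma}{\sqrt z}.
\]
Multiplying by $z$ and summing over $z=2^{-k}$, $k\ge0$, gives the bound on $U^*$.
\end{proof}

\subsection{Quality of a selected bandwidth}

Lower bounds for bandwidth selection go back to Hall and Marron \cite{HM91}. Near ties are the known obstruction to selection among fixed candidates \cite{JRT,Bellec17}. Here we must also allow for a selector that exploits the random part of the loss.

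\begin{theo}\label{th:lower}
Let $0\le\beta<2$. There are $c>0$ and $n_0$ such that, for $n\ge n_0$ and every data-driven bandwidth $\hat h>0$, some $f\in\mathcal S_\beta$ satisfies
\[
\E\|\hat f_{\hat h}-f\|^2\ge\Ror+c\,n^{-(4\beta+1)/(4\beta+2)} .
\]
\end{theo}

For $\beta=0$ the excess is $cn^{-1/2}$, whereas that of bagging is at most $C/n$ on the same class. The theorem covers cross-validation, plug-in rules and bagged bandwidths.

\begin{proof}
\emph{(1) Two densities on either side of a tie.} Define
\[
\theta_0^2=\min_{z_0/2\le z\le2z_0}\frac{\rho(z/\omega)-\rho_*}{m(z)},\qquad\Gamma(h)=\rho(h)-\rho_*-\theta_0^2m .
\]
Then $\theta_0/t\to1$, and a minimizer $z_n$ tends to $z_0$. Take $\theta=\theta_0\pm\sigma$, and write $\Prob_\pm,\E_\pm$ for the two laws. By Lemma \ref{lem:loss}, the quantity $\ell(h)=\|\hat f_h-f\|^2-\theta^2-\rho_*$ equals, up to a negligible term,
\begin{equation}\label{eq:ell}
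\Gamma(h)+2\ip{b_h}{S_h}+U_h-2t\sigma\bigl(\pm m+\lambda(1-\lambda)\zeta\bigr).
\end{equation}
Put $\lambda_0=\lambda(z_0)$, $m_0=m(z_0)$ and $k_0=\lambda_0(1-\lambda_0)$. Both $z_n/\omega$ and the minimizer of $\rho$ lie in $H$. Using the first under $\Prob_+$ and the second under $\Prob_-$, we get
\begin{equation}\label{eq:or}
\Ror-\theta^2-\rho_*\le
\begin{cases}-2t\sigma m_0+o(t\sigma)&\text{under }\Prob_+,\\ o(t\sigma)&\text{under }\Prob_-.\end{cases}
\end{equation}

\noindent\emph{(2) The loss of any bandwidth.} Fix a small $\varepsilon>0$ and distinguish three ranges.
\begin{enumerate}
\item[(A)] If $|z-z_0|\le\varepsilon$, then $\Gamma\ge0$, and $\|b_h\|\Xi=O(\omega^{-2})\Xi$ is negligible. Replacing $z$ by $z_0$ changes the last term of \eqref{eq:ell} by at most $C\varepsilon t\sigma(1+|\zeta|)$.

\item[(B)] If $z\ge1/\varepsilon$, the last term of \eqref{eq:ell} is at most $C\varepsilon t\sigma(1+|\zeta|)$ in absolute value, and $\theta_0^2m\le t^2\mu/(2z)$. When $t^2\mu/(2z)\ge\rho_*$, this gives $\Gamma\ge\|b_h\|^2$. Otherwise $z$ exceeds a positive power of $n$, and $\theta_0^2m=O(1/n)$. In both cases $\Gamma\ge(\|b_h\|^2-\rho_*)_+-O(1/n)$. Hence
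\[
\Gamma+2\ip{b_h}{S_h}\ge-\Xi^2-2\sqrt{\rho_*}\,\Xi-O(1/n),
\]
and the right side is negligible.

\item[(C)] For the remaining $z$, we have $\Gamma\ge c_\varepsilon t^2/\min(z,1)$ for large $n$, with $c_\varepsilon>0$. The other terms of \eqref{eq:ell} are bounded in absolute value by $\Lambda/\min(z,1)$, where $\Lambda$ does not depend on $h$ and $\E\Lambda^2=O(t^2\sigma^2)$. So \eqref{eq:ell} is nonnegative on this range, except on an event of probability $O(\sigma^2/t^2)$. On that event we use $\ell\ge-\theta^2-\rho_*$, which costs $O(1/n)$ in expectation.
\end{enumerate}
In (A) and (B) we have $|U_h|\le CU^*$. With $A=\{|\omega\hat h-z_0|\le\varepsilon\}$, we conclude that
\begin{equation}\label{eq:sel}
\E_\pm\ell(\hat h)\ge-2t\sigma\Bigl(\E_\pm\bigl[(\pm m_0+k_0\zeta)\one_A\bigr]+C\varepsilon+C\sqrt\eta+o(1)\Bigr).
\end{equation}

\noindent\emph{(3) A testing bound.} Recall that $\E_+\zeta=0$. By \eqref{eq:or} and \eqref{eq:sel}, the sum of the two excess risks is at least $2t\sigma(\Sigma-C\varepsilon-C\sqrt\eta-o(1))$, where
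\[
\Sigma=\E_+\bigl[(m_0+k_0\zeta)\one_{A^c}\bigr]+\E_-\bigl[(m_0-k_0\zeta)\one_A\bigr].
\]
Since $\pm\zeta\le1+(\pm\zeta-1)_+$ and $m_0-k_0=\lambda_0\ge k_0$,
\[
\Sigma\ge\lambda_0\bigl(\Prob_+(A^c)+\Prob_-(A)-\E_+(-\zeta-1)_+-\E_-(\zeta-1)_+\bigr).
\]
The two densities satisfy $\int(\sqrt{f_+}-\sqrt{f_-})^2\le(1+C\eta)/n$. So the Hellinger affinity $\alpha$ of the two samples satisfies $\alpha^2\ge e^{-1}-C\eta-o(1)$. Le Cam's inequality gives
\[
\Prob_+(A^c)+\Prob_-(A)\ge1-\sqrt{1-\alpha^2}\ge0.204-C\eta-o(1).
\]
For a standard normal $\mathcal N$ we have $\E(\mathcal N-1)_+<0.084$. By Lindeberg's theorem and uniform integrability, each of the last two expectations in the bound for $\Sigma$ is at most $0.084+C\eta+o(1)$. Thus $\Sigma\ge0.036\lambda_0-C\eta-o(1)$. Choosing $\varepsilon$ and $\eta$ small completes the proof.
\end{proof}

\subsection{Reduction of the MISE below that of every bandwidth}

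The term $-V$ in Theorem \ref{th:main} can be of the same order as the risk. Bagging then beats even a bandwidth chosen with knowledge of both $f$ and the sample.

\begin{theo}\label{th:gain}
Let $0\le\beta<2$. There are $c>0$ and $n_0$ such that, for each $n\ge n_0$, some $f\in\mathcal S_\beta$ satisfies
\[
\E\|\bar f_\infty-f\|^2\le(1-c)\,\E\inf_{h>0}\|\hat f_h-f\|^2 .
\]
\end{theo}

\begin{proof}
\emph{(1) The best loss.} Write $\theta^2=at^2$ with $1/2\le a\le3/2$, and put
\[
q_a(z)=a(1-m(z))+\mu/z,\qquad q_a^*=\inf_zq_a(z)\le a .
\]
There is $c_0>0$ with $q_a(z)\ge c_0/\min(z,1)$. By Lemma \ref{lem:loss},
\[
R(K_h)=\|b_h\|^2+t^2(q_a(z)+o(1)),\qquad\Ror=t^2(q_a^*+o(1)),
\]
uniformly in $a$ and $h$. The same lemma, with $\|b_h\|^2-2\|b_h\|\Xi\ge-\Xi^2$, gives
\[
\|\hat f_h-f\|^2\ge t^2q_a(z)-\Lambda'/\min(z,1)\qquad\text{for all }h,
\]
where $\Lambda'\ge0$ and $\E\Lambda'=o(t^2)$. The loss is nonnegative, so it is at least $t^2q_a^*(1-\Lambda'/(c_0t^2))_+$. Therefore
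\begin{equation}\label{eq:best}
\E\inf_h\|\hat f_h-f\|^2\ge\Ror-o(t^2),\qquad\Ror\asymp t^2 .
\end{equation}

\noindent\emph{(2) The good bandwidths jump as $a$ varies.} We have $q_1\ge1$, with equality only at $z_0$. Choose $\gamma\in(0,1/2)$ such that $q_1\ge1+2\gamma$ on $[2z_0,8z_0]$. Then:
\begin{itemize}
\item if $|a-1|\le\gamma$, then $q_a\ge a+\gamma$ on $[2z_0,8z_0]$;
\item if $a=1-\gamma$, then $q_a(z)\ge a+\gamma\mu/z$ for all $z$;
\item if $a=1+\gamma$, then $q_a(z_0)=a-\gamma m(z_0)$, while $q_a(z)\ge a-\gamma m(2z_0)$ for $z\ge2z_0$.
\end{itemize}
So there is $c_1>0$ with the following property, for large $n$ and $|a-1|\le\gamma$. If $R(K_h)\le\Ror+c_1t^2$, then $z\notin[2z_0,8z_0]$. Furthermore $z>8z_0$ when $a=1-\gamma$, and $z<2z_0$ when $a=1+\gamma$.

\medskip\noindent\emph{(3) A jump forces instability.} Let $J$ and $K_0$ be as in the proof of Theorem \ref{th:main}. Here $\delta=O(1/n)=o(t^2)$. Suppose that $J\le c_2t^2$ for every $a\in[1-\gamma,1+\gamma]$, where $c_2>0$ is a small constant. By \eqref{eq:RK0}, $R(K_0)\le\Ror+c_1t^2$, so step (2) applies to the bandwidth of $K_0$.

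Let $\hat h$ be the bandwidth of $\hat K$. For any two bandwidths,
\[
\sn{K_h-K_{h'}}^2\ge(\|K_h\|-\|K_{h'}\|)^2/n=\mu t^2\bigl((\omega h)^{-1/2}-(\omega h')^{-1/2}\bigr)^2 .
\]
By \eqref{eq:K0} and Markov's inequality, $\hat h$ and the bandwidth of $K_0$ lie on the same side of $4z_0/\omega$ with probability at least $1-Cc_2>2/3$. So $\pi(a)=\Prob(\omega\hat h\le4z_0)$ never lies in $[1/3,2/3]$, while $\pi(1-\gamma)<1/3$ and $\pi(1+\gamma)>2/3$. This is impossible, because $\pi$ is a polynomial in $\theta$ and hence continuous in $a$.

Thus $J>c_2t^2$ for some $a$. For that density, \eqref{eq:J} gives $R_\infty\le\Ror-c_2t^2/2+o(t^2)$. We conclude with \eqref{eq:best}.
\end{proof}

\section{Conclusions}\label{sec:concl}

When tied pairs are left out of the criterion, bagging turns the instability of cross-validation into a reduction of the MISE. For all three estimators of \cite{BC}, the bagged version satisfies an oracle inequality with leading constant one, without sample splitting. For histograms and kernel estimators, the gain over the oracle is asymptotically equal to $V$ whenever $V/\delta\to\infty$. For the Gaussian kernel, bagging loses at most $O(1/n)$ and sometimes gains a constant factor, and no bandwidth selector does either.

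The results concern the MISE for bounded densities. We have not optimized the constants, and when $V$ is of order $\delta$ the formula does not determine the sign of $R_\infty-\Ror$. The coverage of the variability bands proposed in \cite{BC} is a separate question that we have not addressed.

\appendix

\section{Proof of Lemma \ref{lem:max}}

Each process $Z$ is a sum of a bounded number of terms. It suffices to prove the bound for each term, with $\gamma$ divided by a constant. In this appendix, $\|\xi\|_p$ is the $L^p$ norm of a random variable $\xi$, and $p\ge2$.

\subsection*{Moment inequalities}

\emph{Weights.} Let $\bar w$ be the largest entry of $w$ and $w'$. Since $\E e^{w_1}\le e^{e-1}$, we have $\E s^4\le C$ and $\E\bar w^4\le C(\log n)^4$. Both $w\cdot w'$ and $(w\cdot w-n)/2$ count coincidences between bootstrap draws. These coincidences are pairwise independent and have probability $1/n$. Hence $\E\epsilon_{uv}^2\le2/n$.

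\medskip\noindent
\emph{Linear terms.} Bernstein's inequality states that independent centered variables $\xi_i$ bounded by $b$ satisfy $\|\sum\xi_i\|_p\le C(\sqrt{p\sum\E\xi_i^2}+pb)$. It implies that, for $u\in\{\one,w,w'\}$,
\begin{equation}\label{eq:bern}
\|\nu_u(g)\|_p\le C\bigl(\sqrt{pPg^2/n}+p\|g\|_\infty/n\bigr).
\end{equation}
This is immediate for $u=\one$. Given $\cL$, the difference $\nu_w(g)-\nu_\one(g)$ is a centered mean of $n$ independent draws, each of variance at most $P_ng^2=n^{-1}\sum_ig(X_i)^2$. Apply Bernstein's inequality conditionally. A second application gives $\|P_ng^2\|_p\le2Pg^2+Cp\|g\|_\infty^2/n$, and \eqref{eq:bern} follows.

\medskip\noindent
\emph{Degenerate terms.} We use the inequality of Gin\'e, Lata{\l}a and Zinn \cite[Theorems 3.2 and 3.3]{GLZ}, together with decoupling \cite[Theorem 3.1.1]{dlPG}. Let $X,X'$ be independent with law $P$. For bounded functions $k_{il}$ that are centered in each argument,
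\[
\Bigl\|\sum_{i\ne l}k_{il}(X_i,X_l)\Bigr\|_p\le C\bigl(p^{1/2}A_1+pA_2+p^{3/2}A_3+p^2A_4\bigr),
\]
where
\begin{align*}
A_1^2&=\sum_{i\ne l}\E k_{il}(X,X')^2,\qquad A_4=\max_{i\ne l}\|k_{il}\|_\infty,\\
A_2&=\sup\Bigl\{\sum_{i\ne l}\E[k_{il}(X,X')\phi_i(X)\phi'_l(X')]:\ \sum_iP\phi_i^2\le1,\ \sum_lP(\phi'_l)^2\le1\Bigr\},\\
A_3^2&=\max\Bigl\{\sup_{i,x}\sum_{l\ne i}\E k_{il}(x,X)^2,\ \sup_{l,x}\sum_{i\ne l}\E k_{il}(X,x)^2\Bigr\}.
\end{align*}
Take $k_{il}=u_iv_lG^\circ/n^2$, and put
\[
G_1^2=\E G(X,X')^2,\qquad G_3^2=\sup_x\E\bigl[G(x,X)^2+G(X,x)^2\bigr],\qquad G_4=\|G\|_\infty .
\]
Let $G_2\le G_1$ be the norm of $\phi\mapsto G(\phi f)$ on $L^2(P)$. Centering $G$ increases these four quantities by at most a constant factor. So, conditionally on the weights,
\begin{equation}\label{eq:U}
\|U_{uv}(G)\|_p\le C\Bigl(\frac{p^{1/2}sG_1+psG_2}n+\frac{p^{3/2}\bar w\sqrt s\,G_3}{n^{3/2}}+\frac{p^2\bar w^2G_4}{n^2}\Bigr).
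\end{equation}

\subsection*{Finite families}

Let $N$ stand for $K-K_0$ or $L-K_0$, and $A$ for $K$, $L$ or $K_0$. Then $\|Nf\|\le r$ and $\tau(N,N)\le nr^2$. We use the identities
\[
K^\top L-K_0^\top K_0=K^\top(L-K_0)+(K-K_0)^\top K_0,\qquad L-K=(L-K_0)-(K-K_0),
\]
together with $U_{uv}(G^\top)=U_{vu}(G)$ and $\dg G^\top=\dg G$. They show that $Z(K,L)-Z(K_0,K_0)$ is a fixed linear combination of terms of the four types below.

For $Z=Y$, the linear term needs the extra hypothesis. For histograms, $K^\top K-K-K^\top=-K$. For even convolution kernels, the increment of $K^\top K-K-K^\top$ is $(K+K_0)N-2N$ with $N=K-K_0$. In both cases we obtain terms of type (a).

Take $p=2+2\log M$. We claim that each term $\xi$ satisfies
\begin{equation}\label{eq:claim}
\|\xi\|_p\le C(ar+a^2),\qquad\text{with}\quad\E a^2\le C\delta,
\end{equation}
where $a$ does not depend on $(K,L)$. In (a) the norm is unconditional and $a$ is constant. In (b)--(d) the norm is conditional on the weights, and $a$ depends on them.

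\begin{enumerate}
\item[(a)] $\xi=\nu_u(Gf)$, with $G=N$ or $A^\top N$. Here $P(Gf)^2\le CFr^2$ and $\|Gf\|_\infty\le CF$. So \eqref{eq:bern} gives the claim with $a^2=pF/n$.

\item[(b)] $\xi=U_{uv}(G)$, with $G=N$ or $A^\top N$. Since $\|G(\cdot,y)\|\le C\|N(\cdot,y)\|$, we have $G_1^2\le CFnr^2$. From \eqref{eq:K} we get $G_2\le CF$, $G_3^2\le CFD$ and $G_4\le CD$. So \eqref{eq:U} gives the claim with
\[
a^2=s^2\bigl(pF/n+p^2\bar w^2D/n^2\bigr).
\]
The third term of \eqref{eq:U} is bounded by a constant times the geometric mean of the two summands of $a^2$.

\item[(c)] $\xi=n^{-1}\nu_z(g)$, with $g=\dg(A^\top N)$ and $z=u$ or $uv$. Here $Pg^2\le CDnr^2$, $\|g\|_\infty\le CD$, $z\cdot z\le\bar w^2sn$ and $\max_iz_i\le\bar w^2$. Bernstein's inequality gives
\[
\|\xi\|_p\le C\bigl(\bar w\sqrt{psD}\,r/n+p\bar w^2D/n^2\bigr),
\]
so the $a$ of case (b) works.

\item[(d)] $\xi=\epsilon_{uv}\tau(A,N)/n$. Here $|\xi|\le C|\epsilon_{uv}|\sqrt{D/n}\,r$, so we take $a^2=(\epsilon_{uv}^2+1/n)D/n$.
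\end{enumerate}

For a given term, let $\Theta=\max_{K,L}|\xi|/(ar+a^2)$. By \eqref{eq:claim}, $\|\Theta\|_p\le CM^{2/p}\le C$. Since
\[
|\xi|-\gamma r^2\le a^2\bigl(\Theta+\Theta^2/(4\gamma)\bigr),
\]
taking expectations proves the lemma in setting (ii).

\subsection*{Gaussian kernels}

Put $D=h_0^{-d}$. All the kernels are even convolutions, so they commute and have constant diagonals. The terms of type (c) therefore vanish. Each remaining term of $Z$ is a process $\xi(K,L)$ of the form $\nu_u(\Pi f)$, $U_{uv}(\Pi)$ or $\epsilon_{uv}\Pi(0)/n$. Here $\Pi$ is a convolution polynomial in $(K,L)$ of degree at most two, without constant term.

\medskip\noindent
\emph{Increments.} Let $N=K_h-K_{qh}$, with $h\ge h_0$ and $q>1$. Since $\cF N\ge0$,
\[
\|N\|_\infty=N(0)\le Ch^{-d}\min(1,q-1).
\]
Restricting Plancherel's integral to frequencies of modulus between $1/h$ and $2/h$ gives $\|N\|\ge ch^{-d/2}\min(1,q-1)$. Hence $\|N\|_\infty\le C\sqrt D\,\|N\|$.

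Consider two pairs at distance $\varrho=\sn{K-\tilde K}+\sn{L-\tilde L}$. The increment of $\Pi$ is a fixed linear combination of kernels $G=N$ or $AN$, where $N$ is $K-\tilde K$ or $L-\tilde L$, and $A\in\cK$. Such a $G$ satisfies
\[
\|Gf\|\le\varrho,\qquad\|G\|\le\sqrt n\,\varrho,\qquad\|Gf\|_\infty\le\sqrt{nF}\,\varrho,\qquad G_4\le C\sqrt{nD}\,\varrho .
\]
In particular $G_1,G_2,G_3\le C\sqrt{nF}\,\varrho$. Using \eqref{eq:bern}, \eqref{eq:U} and $\bar w^2\le sn$, we obtain
\begin{equation}\label{eq:incr}
\|\xi(K,L)-\xi(\tilde K,\tilde L)\|_6\le Ca\varrho .
\end{equation}
For the three types of terms, $a^2$ is respectively
\[
F/n,\qquad s^2F/n+\bar w^4D/n^3,\qquad(\epsilon_{uv}^2+1/n)D/n .
\]
As before, the norm is conditional on the weights for the last two types. In each case $\E a^2\le C\delta$.

\medskip\noindent
\emph{Chaining.} We use the ordering of the family, as in \cite{Kneip,BYang}. We have
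\[
\sn{N}^2=(2\pi)^{-d}\int|\cF N|^2\bigl(|\cF f|^2+1/n\bigr),
\]
and $\cF K_h$ decreases pointwise in $h$. If the bandwidth of $K$ lies between those of $K_0$ and $\tilde K$, it follows that
\[
\sn{\tilde K-K}^2\le\sn{\tilde K-K_0}^2-\sn{K-K_0}^2 .
\]
So $\{K:\sn{K-K_0}\le x\}$ is covered by $2(1+x^2/y^2)$ sets of diameter at most $y$. Consequently, the set of pairs with $r\le x$ has $\varrho$-covering number at most $C(x/y)^4$ at scale $y\le x$.

For a separable process satisfying \eqref{eq:incr}, the chaining inequality \cite[Corollary 2.2.5]{vdVW} bounds the $L^6$ norm of the oscillation by $Ca$ times the integral of the sixth root of the covering numbers. Our processes are continuous in the bandwidths. Therefore $S(x)=\sup_{r\le x}|\xi(K,L)-\xi(K_0,K_0)|$ satisfies
\[
\|S(x)\|_6\le Ca\int_0^x(x/y)^{2/3}\,dy\le C'ax .
\]
Finally, put $x_k=2^ka/\gamma$. Then
\[
\sup_{K,L}\bigl\{|\xi(K,L)-\xi(K_0,K_0)|-\gamma r^2\bigr\}\le S(x_0)+\sum_{k\ge1}\bigl(S(x_k)-\gamma x_{k-1}^2\bigr)_+ .
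\]
Since $(S-y)_+\le S^6/y^5$, the mean of the right side (conditional on the weights where relevant) is at most
\[
\frac{Ca^2}\gamma\Bigl(1+\sum_{k\ge1}2^{-4k}\Bigr).
\]
Averaging over the weights proves the lemma in setting (i). \qed

\end{document}
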